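\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Wasserstein Barycenters of Planar Measures over Directed Broadcast Networks in a Nearly Optimal Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm for the Wasserstein barycenter, under the squared Euclidean cost, of discrete measures on the unit square held by the agents of a directed network. On a fixed strongly connected graph of diameter $D$, the agents agree on a barycenter with additive error $\eps$ after $D+\tO(1/(B\eps^2))$ rounds. Here $B$, the number of bits in a broadcast, is at least polylogarithmic. The bound does not depend on the support size or on the spectrum of the graph, and local computation takes polynomial time. We prove that it is optimal in the worst case, up to logarithms, when agents know neither their out-neighbors nor their out-degree. We also determine, up to logarithms, the complexity on time-varying networks with a known flooding time. The algorithm spreads one summary of $\tO(\eps^{-2})$ bits, which is nearly the shortest possible for protocols that use a single message.
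\end{abstract}

\section{Introduction}

Optimal transport compares two probability distributions by the least cost of moving one onto the other~\cite{Villani}. The associated mean, the Wasserstein barycenter~\cite{AC}, is a standard way of averaging images, because it combines positions instead of superposing intensities~\cite{CD}.

Uribe, Dvinskikh, Dvurechensky, Gasnikov and Nedi\'c~\cite{Uribe} studied this problem when each distribution is held by one agent of a network, and applied their method to images. The method is an accelerated dual iteration on a fixed undirected graph. In each round an agent sends one number for each of the $n$ support points. They left open the cases of directed graphs, time-varying graphs and unknown spectra.

Later work treated continuous inputs~\cite{Dvu}, the dependence on $n$ and on the accuracy $\eps$~\cite{Kro}, quantized messages~\cite{Kra}, saddle-point formulations~\cite{Rog}, and undirected time-varying graphs~\cite{Yuf}. For the unregularized problem, the resulting bounds multiply a spectral parameter of the network by a power of $1/\eps$. For example, the method of~\cite{Kro} takes $\tO(\sqrt n/\eps)$ rounds times a network factor. The centralized method of~\cite{DT} takes $\tO(1/\eps)$ iterations, each of which aggregates vectors from all agents.

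We show that for planar measures information has to cross the network only once. With messages of $B$ bits, $D+\tO(1/(B\eps^2))$ rounds suffice on every fixed directed graph of diameter $D$ (Theorem~\ref{thm:main}). For square images with $n$ pixels and messages of $n$ numbers, as in~\cite{Uribe}, this is $D+\tO(1)$ rounds for every $\eps\ge n^{-1/2}$. The bound is optimal up to logarithms when agents do not know who hears them (Theorem~\ref{thm:directed}).

A direct approach would collect about $\eps^{-2}$ random inputs. Rounding each to a grid of width $\eps$ costs $\tO(\eps^{-4})$ bits in total, and an adaptive partition reduces this to $\tO(\eps^{-3})$. We reach $\tO(\eps^{-2})$ by mixing resolutions. For each dyadic $\delta$ between roughly $\eps$ and $1$, we collect $\tO(\delta/\eps^2)$ random inputs, each compressed to $\tO(1/\delta)$ bits. This is the allocation of multilevel Monte Carlo~\cite{Hei,Giles}.

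The difficulty is to optimize efficiently from such data. The multilevel estimate of the objective is not convex. Multilevel gradient methods~\cite{Hu} rely on gradients at consecutive resolutions being close, which fails here: on two points at unit distance the transport cost is $|p_1-q_1|$, and an arbitrarily small change of $q$ can reverse its gradient. Our remedy is to regularize by the soft maximum of the costs at two consecutive resolutions. This function is convex, and it is sharply curved in the direction in which the two gradients disagree.

Several ingredients are known. Regularizers built from samples appear in~\cite{SSZ}. We use the determinant argument of~\cite{APS}, with capped weights as in~\cite{HZZG}. The adaptive partition goes back to Birman and Solomyak~\cite{BS}, and the reduction of the support to Dudley~\cite{Dud}. Sampling by smallest random keys~\cite{Coh} and pipelined flooding~\cite{Top} are standard. Our first lower bound adapts a network construction of Kuhn and Oshman~\cite{KO}. The second uses a Fourier encoding in the spirit of~\cite{LWW}.

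Section~\ref{sec:problem} defines the problem. Section~\ref{sec:results} proves the auxiliary results, presents the algorithm and bounds its number of rounds. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:end} discusses limitations and open questions.

\medskip\noindent\textbf{Notation:} Agents are indexed by $i\in\{1,\dots,m\}$, and $\E_i$ is the average over agents. We write $\Omega=[0,1]^2$, $\cP(X)$ for the probability measures on $X$, and $\mathbf e_x$ for the unit mass at $x$. The Euclidean norm in the plane is $|\cdot|$, and $\|u\|_A^2=u^TAu$. We set $\delta_\ell=2^{-\ell}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Agents know an upper bound $\bar m\ge m$, and in our results $\tO$ hides powers of $\log(\bar m/\eps)$.

\section{Problem Statement}\label{sec:problem}

\subsection{Optimal Transport and Barycenters}

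For $p,q\in\cP(\Omega)$, let $\W(p,q)\in[0,2]$ be the minimum of $\int|x-y|^2\,d\pi$ over couplings $\pi$ of $p$ and $q$. Kantorovich duality~\cite{Villani} states that
\begin{equation}\label{eq:dual}
\W(p,q)=\max_\psi\Big\{\int\psi^c\,dp+\int\psi\,dq\Big\},\qquad
\psi^c(x)=\min_{y\in\operatorname{supp}q}\{|x-y|^2-\psi(y)\},
\end{equation}
where $\psi$ ranges over continuous functions on the support of $q$. Some maximizer has $\|\psi\|_\infty\le2$. The function $|x|^2-\psi^c(x)$ is a maximum of affine functions with slopes $2y$, so it is convex and $3$-Lipschitz on $\R^2$.

Agent $i$ holds a finitely supported measure $q_i\in\cP(\Omega)$. All agents know a set $X$ of admissible locations, which is either a finite subset of $\Omega$ (fixed support) or $\Omega$ itself (free support). Put
\[
F(p)=\frac1m\sum_{i=1}^m\W(p,q_i),\qquad F^*=\min_{p\in\cP(X)}F(p).
\]
For $0<\eps\le1/2$, an \emph{$\eps$-barycenter} is a measure $p\in\cP(X)$ with $F(p)\le F^*+\eps$.

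\subsection{Computation over a Directed Network}

Time is divided into rounds. In each round every agent broadcasts one message of at most $B$ bits and receives the messages of its in-neighbors. Agents have private random bits. They are not told their out-neighbors or their out-degree.

A \emph{fixed} network is a strongly connected directed graph, and $D$ denotes its diameter. A \emph{time-varying} network is a sequence of directed graphs on the same agents. It has \emph{flooding time} at most $H$ if a message that starts at any agent in any round, and is rebroadcast in every round by all who know it, reaches every agent within $H$ rounds. The individual graphs need not be connected.

\section{Algorithm and Results}\label{sec:results}

We first compress the inputs. We then show how to compute a barycenter from random compressed inputs, and finally how to deliver them to all agents. Throughout this section $L$ is an integer larger than a suitable absolute constant, and $\theta=2^{-L}$.

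\subsection{Planar Measures at a Given Resolution}

For a function $\varphi$ and a square $Q$, let $e_Q(\varphi)$ be the least uniform error with which an affine function approximates $\varphi$ on the closure of $Q$. If $\varphi$ is $1$-Lipschitz, then $e_Q(\varphi)$ is at most the side of $Q$.

\begin{lemma}\label{lem:tree}
For every $\nu\in\cP(\Omega)$ and $\ell\ge0$ there is a partition of $\Omega$ into at most $C(\ell+1)^2/\delta_\ell$ dyadic squares such that
$\sum_Q\nu(Q)e_Q(\varphi)\le\delta_\ell$
for every convex $1$-Lipschitz function $\varphi$ on $\R^2$.
\end{lemma}

\begin{proof}
By mollification we may assume that $\varphi$ is smooth. Let $Q$ have center $x$ and side $h$, and let $\phi\ge0$ be $\varphi$ minus its tangent plane at $x$. The mean $M(r)$ of $\phi$ on the circle of radius $r$ about $x$ is convex in $r$, and $M(0)=0$. Hence
\[
M(r)\le rM'(r)=\frac1{2\pi}\int_{|y-x|\le r}\Delta\varphi .
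\]
Since $\phi$ is nonnegative and subharmonic, the Poisson formula gives $\phi\le3M(r)$ on the disc of radius $r/2$. Taking $r=3h/2$ yields $e_Q(\varphi)\le\frac3{2\pi}\int_{3Q}\Delta\varphi$, where $3Q$ is the concentric square of side $3h$.

For the dyadic squares of one size, the squares $3Q$ lie in $[-1,2]^2$ and cover almost every point at most nine times. The divergence theorem gives $\int_{[-1,2]^2}\Delta\varphi\le12$. So the numbers $e_Q(\varphi)$ for one size sum to at most $52$.

Let $j$ be the least positive integer with $53(j+1)2^{-j}\le\delta_\ell$. Starting from $\Omega$, split a square into four whenever both its mass and its side exceed $2^{-j}$. Fewer than $2^j$ squares of each size are split, so at most $1+3j2^j\le C(\ell+1)^2/\delta_\ell$ squares remain. Those of mass at most $2^{-j}$ contribute at most $52(j+1)2^{-j}$ to the sum. The others have side $2^{-j}$ and contribute at most $2^{-j}$.
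\end{proof}

\begin{lemma}\label{lem:code}
From a finitely supported $q\in\cP(\Omega)$ one can compute, in time polynomial in $2^\ell$ and the size of $q$, a measure $q^\ell\in\cP(\Omega)$ with
\[
|\W(p,q)-\W(p,q^\ell)|\le\delta_\ell/4\qquad\text{for all }p\in\cP(\Omega).
\]
It has at most $C(\ell+1)^2/\delta_\ell$ atoms, each described by $C(\ell+1)$ bits.
\end{lemma}

\begin{proof}
On $\Omega$, the function $|y|^2$ equals the convex $3$-Lipschitz function $\max_{x\in\Omega}(2\ip xy-|x|^2)$. So \eqref{eq:dual}, with the roles of $p$ and $q$ exchanged, gives
\[
|\W(p,q)-\W(p,q')|\le6\sup_\varphi\Big|\int\varphi\,d(q-q')\Big|,
\]
with the supremum over convex $1$-Lipschitz functions. Apply Lemma~\ref{lem:tree} to $q$ with $\ell+7$ in place of $\ell$, and move the mass of each square to its center of mass. This preserves integrals of affine functions on each square, so it changes $\W(p,q)$ by at most $12\delta_{\ell+7}\le\delta_\ell/8$. Rounding positions and masses to $C(\ell+1)$ bits, with the total mass preserved, changes it by at most $\delta_\ell/8$ more.
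\end{proof}

\begin{lemma}\label{lem:sites}
There is a set $Y\subseteq X$ of at most $C/\theta$ points, independent of the inputs, such that $\min_{\cP(Y)}F\le F^*+5\theta$. It can be found with $O(\theta^{-2})$ nearest-point queries to $X$.
\end{lemma}

\begin{proof}
For each $z\in\Omega\cap\theta\mathbb Z^2$ let $x(z)$ be a nearest point of $X$. Partition $[0,2]^2$ into $O(1/\theta)$ cells of diameter at most $\sqrt\theta$. For each cell that contains a point $z+x(z)$, choose one such $z$ and put $x(z)$ in $Y$. Let $z$ be any grid point and $z'$ the point chosen for its cell, and write $x=x(z)$, $x'=x(z')$. Since $|z'-x'|\le|z'-x|$,
\[
|z-x'|^2-|z-x|^2\le2\ip{z-z'}{x-x'}\le\tfrac12|z+x-z'-x'|^2\le\theta/2 .
\]
The squared distance to a subset of $\Omega$ is $2\sqrt2$-Lipschitz on $\Omega$. Therefore $\operatorname{dist}(z,Y)^2\le\operatorname{dist}(z,X)^2+5\theta$ for all $z\in\Omega$.

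Glue the optimal plans from a barycenter to the inputs, obtaining random points $\xi\in X$ and $\xi_i\sim q_i$. With $\bar\xi=\E_i\xi_i$ we have $\E_i|\xi-\xi_i|^2=|\xi-\bar\xi|^2+\E_i|\bar\xi-\xi_i|^2$. Replacing $\xi$ by a point of $Y$ nearest to $\bar\xi$ increases this by at most $5\theta$.
\end{proof}

From now on we work on the simplex $\cP(Y)\subset\R^Y$. Let $0\le\ell\le L$, and let $q_i^\ell$ have $k$ atoms. With $\mu=\delta_\ell/(4k)$, define the convex function
\[
f_i^\ell(p)=\max_{\psi\in\R^k}\Big\{\ip{\psi^c}{p}+\ip{\psi}{q_i^\ell}-\frac\mu2\|\psi\|_2^2-\frac{\delta_\ell}4\Big\}.
\]
This is a quadratic program with a unique maximizer $\psi$. At that maximizer, let $a_i^\ell(p)\in\R^Y$ be the vector obtained by adding the last three terms to every entry of $\psi^c$. For all $p,p'\in\cP(Y)$ and all $u\in\R^Y$ with zero sum,
\begin{gather}
\W(p,q_i)-\delta_\ell\le f_i^\ell(p)\le\W(p,q_i),\label{eq:P1}\\
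\ip{a_i^\ell(p)}{p}=f_i^\ell(p),\qquad \ip{a_i^\ell(p)}{p'}\le f_i^\ell(p'),\qquad\|a_i^\ell(p)\|_\infty\le4,\label{eq:P2}\\
|\ip{a_i^\ell(p)-a_i^\ell(p')}{u}|\le C\theta^{-3}\|p-p'\|_1\|u\|_1 .\label{eq:P3}
\end{gather}
Here \eqref{eq:P1} follows from \eqref{eq:dual} and Lemma~\ref{lem:code}. The norm bound in \eqref{eq:P2} holds because $\psi^c$ oscillates by at most $2$ and $f_i^\ell\in[-1,2]$. For \eqref{eq:P3}, let $\psi,\psi'$ be the maximizers at $p,p'$. Strong concavity gives $\mu\|\psi-\psi'\|_2^2\le\ip{\psi^c-\psi'^c}{p-p'}$. It remains to use $\|\psi^c-\psi'^c\|_\infty\le\|\psi-\psi'\|_2$ and $1/\mu\le C\theta^{-3}$. In particular, $f_i^\ell$ is differentiable along the simplex, with gradient $a_i^\ell$.

\subsection{A Multilevel Method for the Barycenter Problem}

The \emph{level-$\ell$ record} of agent $i$ is $(q_i^0,\dots,q_i^\ell)$. It has at most $CL^3/\delta_\ell$ bits. A \emph{level-$\ell$ sample} is the level-$\ell$ record of an independent, uniformly random agent. A \emph{batch} consists of a list $I_\ell$ of $N_\ell=\delta_\ell/\theta^2$ level-$\ell$ samples for each $\ell=1,\dots,L$.

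Let $Z$ be the set of points of $\cP(Y)$ whose entries are multiples of $\theta^{10}$. For $z\in Z$ put
\[
v_i^\ell=\frac{a_i^\ell(z)-a_i^{\ell-1}(z)}{\delta_\ell}\quad(a_i^{-1}=0),\qquad
A_0=\operatorname{diag}\Big(\frac1{z_y+\theta}\Big)_{y\in Y}.
\]
By Lemma~\ref{lem:sites}, $\sum_y(z_y+\theta)\le C$. Given a batch and $\ell\ge1$, start from $A=A_0$, go through the samples $i\in I_\ell$ in order, and update
\begin{equation}\label{eq:update}
A\leftarrow A+\frac s{N_\ell}\,v_i^\ell(v_i^\ell)^T,\qquad
s=\min\Big\{1,\frac1{\theta\|v_i^\ell\|_{A^{-1}}^2}\Big\}.
\end{equation}
Call the result $A_\ell$. These matrices measure which gradient corrections are safe to use.

An arbitrary agent $i$ is \emph{accepted at level $\ell$} if $\|v_i^k\|^2_{A_k^{-1}}\le1/\theta$ for all $k\le\ell$. Every agent is accepted at level $0$, because $\|v_i^0\|^2_{A_0^{-1}}\le C$. Set $b_i^{-1}=0$ and
\[
b_i^\ell=a_i^k(z),\quad\text{where $k$ is the largest level $\le\ell$ at which $i$ is accepted.}
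\]
We call the pair (batch, $z$) a \emph{rule}. Given a rule, $b_i^\ell$ can be computed from the level-$\ell$ record of $i$, and $\ip{b_i^\ell}{p}\le\W(p,q_i)$ for all $p$. The \emph{zero rule} $b_i^\ell=0$ has the same two properties.

Given a batch, and vectors $\tilde b_i^\ell$ supplied by an earlier rule, our regularizer is
\begin{equation}\label{eq:Phi}
\Phi(p)=\sum_{y\in Y}p_y\log p_y+\sum_{\ell=1}^L\frac1{N_\ell}\sum_{i\in I_\ell}
\Big[\log\big(e^{f_i^\ell(p)/\delta_\ell}+e^{f_i^{\ell-1}(p)/\delta_\ell}\big)-\frac{\ip{\tilde b_i^\ell}{p}}{\delta_\ell}\Big].
\end{equation}
Every term is convex. The linear terms do not affect curvature. They make the barycenter an approximate minimizer of $\Phi$. Algorithm~\ref{alg:decode} runs dual averaging~\cite{Nes} with this regularizer and the parameters
\[
\eta=\frac\theta{512},\qquad K=\frac4{\eta\theta},\qquad
\omega_\ell=\frac{2^\ell}{2^{L+1}-1}\in\Big[\frac\theta{2\delta_\ell},\frac\theta{\delta_\ell}\Big].
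\]
Note that $\sum_{\ell=0}^L\omega_\ell=1$.

\begin{algorithm}[ht]
\caption{Barycenter from multilevel samples}\label{alg:decode}
\begin{algorithmic}[1]
\STATE Store the zero rule.
\FOR{stages $1,\dots,L$}
\STATE Draw a fresh batch. Define $\Phi$ by \eqref{eq:Phi}, taking $\tilde b$ from the stored rule.
\FOR{$t=1,\dots,K$}
\STATE Let $p_t$ minimize $\Psi_t=\Phi+\eta\ip{g_1+\dots+g_{t-1}}{\cdot}$ over $\cP(Y)$. Compute $z_t\in Z$ with $\|z_t-p_t\|_1\le\theta^8$.
\STATE Choose a level $\ell\in\{0,\dots,L\}$ with probability $\delta_\ell/2$, and draw a fresh level-$\ell$ sample $i$.
\STATE Using the rule (batch, $z_t$), set $g_t=\frac2{\delta_\ell}\big(\sum_{k\ge\ell}\omega_k\big)(b_i^\ell-b_i^{\ell-1})$. If no level was chosen, set $g_t=0$.
\ENDFOR
\STATE Choose $t\le K$ uniformly. Store the rule (batch, $z_t$) and set $\hat p=z_t$.
\ENDFOR
\STATE Output $\hat p$.
\end{algorithmic}
\end{algorithm}

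The next lemma shows that the matrices $A_\ell$ bound the curvature of $\Phi$ from below. Write $V(p',p)=\Phi(p')-\Phi(p)-\ip{\nabla\Phi(p)}{p'-p}$.

\begin{lemma}\label{lem:curv}
Let $p\in\cP(Y)$ have positive entries, and let $z\in Z$ satisfy $\|z-p\|_1\le\theta^8$. Form the matrices $A_\ell$ from $z$ and the batch that defines $\Phi$. For $p'\in\cP(Y)$, $u=p'-p$ and $0\le\ell\le L$,
\[
V(p',p)\ge\tfrac1{200}\min\big\{\|u\|_{A_\ell}^2,\ \sqrt\theta\,\|u\|_{A_\ell}\big\}.
\]
\end{lemma}

\begin{proof}
By convexity along the segment from $p$ to $p'$, it suffices to treat $\|u\|^2_{A_\ell}\le\theta$. Then $u_y^2\le\theta(z_y+\theta)$, so both $p_y$ and $p'_y$ are at most $2(z_y+\theta)$. The entropy therefore contributes at least $\frac14\|u\|_{A_0}^2$ to $V$. All other terms contribute nonnegative amounts, which settles $\ell=0$.

Let $\ell\ge1$, consider a sample $i\in I_\ell$, and let $s$ be its weight in \eqref{eq:update}. Put $x=\ip{a_i^\ell(p)-a_i^{\ell-1}(p)}{u}/\delta_\ell$. Bounding $f_i^\ell$ and $f_i^{\ell-1}$ below by their tangents at $p$, we see that the Bregman divergence of the corresponding bracket in \eqref{eq:Phi} is at least
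\[
\log(1-\alpha+\alpha e^x)-\alpha x,\qquad\text{where }
\log\frac\alpha{1-\alpha}=\frac{f_i^\ell(p)-f_i^{\ell-1}(p)}{\delta_\ell}\in[-1,2]
\]
by \eqref{eq:P1}. This convex function of $x$ vanishes to first order at $0$ and has second derivative at least $1/25$ on $[-1,1]$. So it is at least $\frac1{50}\min\{x^2,|x|\}$.

Let $\tilde x=\ip{v_i^\ell}{u}$. By \eqref{eq:P3} and $\|u\|_1\le C\|u\|_{A_0}$,
\[
|x-\tilde x|\le C\theta^4\|u\|_1\le\|u\|_{A_0}\le1 .
\]
If $A\preceq A_\ell$ is the matrix just before this sample is processed, then $s|\tilde x|\le s\|v_i^\ell\|_{A^{-1}}\|u\|_A\le1$. Thus $s|x|\le2$, and
\[
\min\{x^2,|x|\}\ge\tfrac12sx^2\ge\tfrac14s\tilde x^2-\tfrac12\|u\|_{A_0}^2 .
\]
The average of $s\tilde x^2$ over $I_\ell$ equals $\|u\|_{A_\ell}^2-\|u\|_{A_0}^2$. Adding the contribution of the entropy gives $V(p',p)\ge\frac1{200}\|u\|^2_{A_\ell}$.
\end{proof}

Although $v_i^\ell$ can have entries of order $1/\delta_\ell$, its squared norm with respect to $A_\ell^{-1}$ is typically only about $1/\delta_\ell$. We need this at all $z$ simultaneously, because the iterates depend on the batch.

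\begin{lemma}\label{lem:lev}
With probability at least $1-\theta$ over the batch, for all $z\in Z$ and $0\le\ell\le L$,
\begin{equation}\label{eq:lev}
\E_i\min\big\{\|v_i^\ell\|^2_{A_\ell^{-1}},\,1/\theta\big\}\le CL^3/\delta_\ell .
\end{equation}
\end{lemma}

\begin{proof}
The case $\ell=0$ is immediate. Fix $z$ and $\ell\ge1$, and drop the index $\ell$ from $v$, $N$ and $\delta$. Let $A^{(k)}$ be the matrix after $k$ updates, let $i_k$ be the $k$th sample and $s_k$ its weight, and put
\[
\xi_k=\min\big\{\|v_{i_k}\|^2_{(A^{(k-1)})^{-1}},\,1/\theta\big\}.
\]
The $k$th update multiplies the determinant by $1+\xi_k/N$, and $\xi_k/N\le1$. Hence
\[
\frac1N\sum_k\xi_k\le2\log\frac{\det A_\ell}{\det A_0}=2\log\det(\mathrm{Id}+S),
\]
where $S=\frac1N\sum_ks_k\,v_{i_k}\otimes v_{i_k}$ acts on $L^2(\nu)$ and $\nu_y=z_y+\theta$. By \eqref{eq:P2}, $\operatorname{tr}S\le C/\delta^2$.

Apply Lemma~\ref{lem:tree} to the normalization of $\nu$. Let $U\subseteq L^2(\nu)$ be the space of functions that are affine on each square, so that $\dim U\le CL^2/\delta$. Each $\delta v_i$ is a difference of two convex $3$-Lipschitz functions. Since $e_Q^2\le e_Q$ for $1$-Lipschitz functions, its squared distance from $U$ is at most $C\delta$. The compression of $S$ to $U^\perp$ thus has trace at most $C/\delta$. Hadamard's inequality, in an orthonormal basis adapted to $U$, gives
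\[
\log\det(\mathrm{Id}+S)\le\dim U\cdot\log(1+C/\delta^2)+C/\delta\le CL^3/\delta .
\]

Let $\bar\xi_k$ be the mean of $\xi_k$ given the earlier samples. A random variable $R\in[0,1]$ satisfies $\E e^{-R}\le e^{-\E R/2}$, so $\E\exp(\theta\sum_k(\bar\xi_k/2-\xi_k))\le1$. With probability at least $1-e^{-r}$, therefore,
\[
\frac1N\sum_k\bar\xi_k\le\frac2N\sum_k\xi_k+\frac{2r}{\theta N}.
\]
Since $A^{(k-1)}\preceq A_\ell$, every $\bar\xi_k$ is at least the left side of \eqref{eq:lev}. Finally $\log|Z|\le CL/\theta$, so $r=CL/\theta$ permits a union bound over $z$ and $\ell$. For this $r$, the last term is at most $CL/\delta$.
\end{proof}

\begin{theorem}\label{thm:decode}
The output of Algorithm~\ref{alg:decode} satisfies $\E F(\hat p)\le F^*+CL^4\theta$. Given $Y$, the algorithm uses a number of arithmetic operations polynomial in $1/\theta$. With probability at least $1-\theta$ it uses, for every $\ell$, at most $M_\ell=2LK\delta_\ell$ level-$\ell$ samples.
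\end{theorem}

\begin{proof}
Let $p^*$ minimize $F$ over $\cP(Y)$. For a rule, define
\[
\bar b=\sum_\ell\omega_\ell\E_ib_i^\ell,\qquad
\Gamma_\ell=F(p^*)-\ip{\E_ib_i^\ell}{p^*}\in[0,6],\qquad
\Gamma=\sum_\ell\omega_\ell\Gamma_\ell=F(p^*)-\ip{\bar b}{p^*}.
\]
Consider one stage and condition on the earlier stages. A tilde marks quantities of the stored rule, and the superscript $(t)$ marks those of the rule (batch, $z_t$).

\emph{The regularizer at $p^*$.} By \eqref{eq:P1}, every bracket in \eqref{eq:Phi} is at least $-1$ everywhere. At $p^*$ it is at most $\log2+(\W(p^*,q_i)-\ip{\tilde b_i^\ell}{p^*})/\delta_\ell$. The batch is independent of the stored rule, so
\begin{equation}\label{eq:range}
\E[\Phi(p^*)-\min\Phi]\le CL+\sum_\ell\tilde\Gamma_\ell/\delta_\ell\le CL+2\tilde\Gamma/\theta .
\end{equation}
For the next two steps, fix a batch that satisfies \eqref{eq:lev}. Summation by parts shows that $g_t$ has conditional mean $\bar b^{(t)}$.

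\emph{Bias.} By \eqref{eq:lev}, the fraction of agents first rejected at level $k$ is at most $CL^3\theta/\delta_k$. Such an agent uses $a_i^{k-1}(z_t)$ at all later levels, and this has error at most $2\delta_k$ at $z_t$. Hence
\begin{equation}\label{eq:bias}
F(z_t)-\ip{\bar b^{(t)}}{z_t}\le\sum_\ell\omega_\ell\delta_\ell+\sum_k2\delta_k\frac{CL^3\theta}{\delta_k}\le CL^4\theta .
\end{equation}

\emph{Regret.} Write $\|g_t\|_*=\|g_t\|_{A_\ell^{-1}}$, where $\ell$ is the chosen level, and $\|g_t\|_*=0$ if there is none. The vector $g_t$ vanishes unless $i$ is accepted at level $\ell$, and then it is $v_i^\ell$ times a number in $[0,2]$. So $\|g_t\|_*^2\le4/\theta$ always. By \eqref{eq:lev}, the conditional mean of $\|g_t\|_*^2$ is at most
\[
\sum_\ell\frac{\delta_\ell}2\cdot\frac{4CL^3}{\delta_\ell}\le CL^4 .
\]
The entropy forces $p_t$ to have positive entries, so $\Psi_t(p)=\Psi_t(p_t)+V(p,p_t)$. Since $\eta\|g_t\|_*\le\sqrt\theta/200$, Lemma~\ref{lem:curv} gives
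\[
\min\Psi_{t+1}\ge\min\Psi_t+\eta\ip{g_t}{p_t}-50\eta^2\|g_t\|_*^2 .
\]
Sum over $t$, use $\min\Psi_{K+1}\le\Psi_{K+1}(p^*)$, and take expectations. As $\eta K=4/\theta$,
\[
\frac1K\sum_t\E\ip{\bar b^{(t)}}{p_t-p^*}\le\frac\theta4\big(\Phi(p^*)-\min\Phi\big)+CL^4\theta .
\]
By \eqref{eq:bias} and $\|p_t-z_t\|_1\le\theta^8$, each inner product on the left is at least $F(z_t)-F(p^*)+\Gamma^{(t)}-CL^4\theta$.

\emph{Contraction.} Now average over the batch and use \eqref{eq:range}. Batches that violate \eqref{eq:lev} contribute at most $8\theta$. The point and the rule stored at the end of the stage thus satisfy
\[
\E[F(\hat p)-F(p^*)+\Gamma]\le\tfrac12\tilde\Gamma+CL^4\theta .
\]
Both $F(\hat p)-F(p^*)$ and $\Gamma$ are nonnegative, and the zero rule has $\Gamma\le2$. After $L$ stages, $\E F(\hat p)-F(p^*)\le CL^4\theta$. Lemma~\ref{lem:sites} gives the first claim.

\emph{Resources.} The functions $f_i^\ell$ and their gradients are evaluated by convex quadratic programs of polynomial size. Each $\Psi_t$ is polynomially bounded and $1$-strongly convex in $\|\cdot\|_1$. The ellipsoid method~\cite{GLS} therefore finds a point within $\theta^9$ of $p_t$ in polynomial time, and rounding it gives $z_t$. The exact $p_t$ is never needed.

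The batches use at most $LN_\ell\le LK\delta_\ell$ level-$\ell$ samples. The number used in the inner loops is binomial with mean $LK\delta_\ell/2\ge1/\theta$. It exceeds twice its mean with probability at most $e^{-1/(3\theta)}$, and a union bound over the levels completes the proof.
\end{proof}

\subsection{Distributed Algorithm and Main Result}

Choose the least admissible $L$ for which the error bound of Theorem~\ref{thm:decode} is at most $\eps/10$. Then $1/\theta=\tO(1/\eps)$. The samples of level $\ell$ occupy
\[
M_\ell\cdot CL^3/\delta_\ell=\tO(\eps^{-2})
\]
bits, the same for every level. Algorithm~\ref{alg:net} delivers them. In it, $J=100(L+1)M_0^2$. Keys have $C\log(\bar m/\eps)$ bits, and so do \emph{words}, with a larger constant. Let $B_0=O(\log^2(\bar m/\eps))$ be the number of bits needed to send one word per level, and let $\beta=\lfloor B/B_0\rfloor$.

\begin{algorithm}[ht]
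\caption{Distributed barycenter on a fixed directed network, at agent $i$}\label{alg:net}
\begin{algorithmic}[1]
\STATE For each level $\ell$, make $J$ copies of the level-$\ell$ record, padded to a common length. Give each copy an independent random key. Append $L+1$ independent random bits to each copy of level $0$.
\STATE Cut each copy of level $\ell$ into $r_\ell$ words of the form (key, position, piece). Order words lexicographically.
\FOR{each round and each level $\ell$}
\STATE Keep the $M_\ell r_\ell$ smallest known words of level $\ell$. Broadcast the $\beta$ smallest of them that have not been broadcast before, or all such words if there are fewer.
\ENDFOR
\STATE To produce an output, run Algorithm~\ref{alg:decode} on the stored records in the order of their keys, with the appended bits as its randomness. If it runs out of records, output a fixed measure.
\end{algorithmic}
\end{algorithm}

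\begin{theorem}\label{thm:main}
Let the agents hold finitely supported measures on $[0,1]^2$, with the squared Euclidean cost and fixed or free support. Suppose that they know $\bar m\ge m$ and that $B\ge B_0$. With polynomial local computation, each of the following can be achieved with probability at least $2/3$.
\begin{enumerate}
\item[(a)] On a fixed network of diameter $D$, all agents hold the same $\eps$-barycenter from round $D+\tO(1/(B\eps^2))$ on. They need $D$ only to decide when to stop.
\item[(b)] On a time-varying network with a known bound $H$ on the flooding time, the same holds from round $H\lceil\tO(1/(B\eps^2))\rceil$ on.
\item[(c)] On a rooted tree, the root obtains an $\eps$-barycenter after every other agent has sent its parent one summary of $\tO(\eps^{-2})$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal S_\ell$ be the set of the $M_\ell r_\ell=\tO(\eps^{-2})$ smallest words of level $\ell$ in the network. With probability at least $0.99$ all keys are distinct. In that case $\mathcal S_\ell$ encodes a uniform ordered sample, without replacement, of $M_\ell$ of the $mJ$ copies. Its law is within $M_\ell^2/J$ in total variation of independent sampling, and the levels are independent. By Theorem~\ref{thm:decode} and Markov's inequality, these sets determine an $\eps$-barycenter with probability at least $1-0.02-\theta-0.1\ge2/3$. The output is a deterministic function of the sets, so it remains to deliver them.

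(a) Fix a level and write $\mathcal S=\mathcal S_\ell$. Words of $\mathcal S$ are never discarded and take priority over all others. Fix $w\in\mathcal S$ and a shortest path $i_0,\dots,i_d$ from an agent that created $w$ to any agent. We claim that by the end of round $t$, agent $i_k$ has broadcast either $w$ or at least $\beta(t-k)$ words of $\mathcal S$.

We use induction on $t$. The claim is trivial for $t\le k$. Suppose that $i_k$ has not broadcast $w$ before round $t$, so it has broadcast at least $\beta(t-1-k)$ words of $\mathcal S$. If it knows $w$, it now sends $w$ or $\beta$ smaller words. Otherwise $k\ge1$, and $i_{k-1}$ has already sent it at least $\beta(t-k)$ words of $\mathcal S$. It then sends $\beta$ more words of $\mathcal S$ or exhausts those it knows. The claim follows in each case. Hence $i_d$ knows $w$ after $d-1+\lceil|\mathcal S|/\beta\rceil\le D+|\mathcal S|/\beta$ rounds.

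(b) Use phases of $H$ rounds instead. Throughout a phase, each agent broadcasts, for every level, the $\beta$ smallest unmarked words that it knows. At the end of the phase it marks them. The $\beta$ smallest unmarked words in the network are rebroadcast by everyone who knows them, so all agents mark the same words. Thus $\max_\ell\lceil|\mathcal S_\ell|/\beta\rceil$ phases suffice.

(c) Each agent sends, for every level, the $M_\ell r_\ell$ smallest among its own words and those received from its children.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The bounds in this section allow arbitrary messages, unlimited local computation and shared randomness.

\subsection{Directed Networks}

We use the following theorem of Chakrabarti and Regev~\cite{CR}. Alice and Bob hold $x,y\in\{0,1\}^N$ whose Hamming distance $d(x,y)$ differs from $N/2$ by at least $\sqrt N$. To find the sign of the difference with probability $2/3$, they must exchange $cN$ bits, even with shared randomness.

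\begin{theorem}\label{thm:directed}
Let $\eps\le c$, $B\ge1$ and $D,H\ge2$, and let $X$ contain the grid $\Omega\cap\frac18\mathbb Z^2$. Consider an algorithm, in the model of Section~\ref{sec:problem}, with which each agent outputs an $\eps$-barycenter with probability at least $2/3$. It needs $c(D+1/(B\eps^2))$ rounds on some fixed network of diameter at most $D$. It needs $cH\lceil1/(B\eps^2)\rceil$ rounds on some time-varying network of flooding time at most $H$.

The networks have $O(D+\eps^{-2})$ agents, and the inputs are supported on the grid. The bounds hold even if agents have distinct identifiers and know $m$.
\end{theorem}

\begin{proof}
Work in $[-1,1]^2$, which multiplies costs by $4$. Let $\mu_u=\frac12(\mathbf e_u+\mathbf e_{-u})$, and let $\mu_1,\dots,\mu_4$ be these measures for $u_1=(1,1)$, $u_2=(1,-1)$, $u_3=(1,0)$ and $u_4=(0,1)$. If they are held by fractions $\frac14,\frac14,\frac14+\lambda,\frac14-\lambda$ of the agents, the objective is
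\[
G_\lambda(p)=G_0(p)+\lambda\big(\W(p,\mu_3)-\W(p,\mu_4)\big).
\]
For any point $\xi$ and signs $\sigma_j$,
\[
\frac14\sum_j|\xi-\sigma_ju_j|^2\ge\frac14\sum_j|u_j|^2-\Big|\frac14\sum_j\sigma_ju_j\Big|^2\ge\frac32-\frac58 .
\]
Gluing plans shows that $G_0\ge7/8$. For $u=(3/4,1/4)$, coupling $\pm u$ with $\pm u_j$ gives $G_\lambda(\mu_u)\le7/8-\lambda$. Exchanging the coordinates gives a measure of cost at most $7/8+\lambda$. So if $|\lambda|>4\eps$, every $\eps$-barycenter $p$ has $G_\lambda(p)<G_0(p)$. The sign of $\lambda$ can then be read from $p$, since it is opposite to that of $\W(p,\mu_3)-\W(p,\mu_4)$.

Let $N$ be the largest even integer with $1/(6\sqrt N)>4\eps$. Given $x$ and $y$, build a network with two hubs, one for Alice and one for Bob, each with an edge to every other agent. For $j\le N$ and $a,b\in\{0,1\}$ there is a potential agent $(j,a,b)$. It has an edge to Alice's hub if $x_j=a$, and to Bob's hub if $y_j=b$. It is present if it has at least one of these edges. It holds $\mu_3$ if $a=b$ and $\mu_4$ otherwise. Exactly $3N$ of these agents are present, and $N+d(x,y)$ of them hold $\mu_3$.

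There are $3N$ further agents, including the hubs, each with edges to the hubs. Half hold $\mu_1$ and half hold $\mu_2$. The network has $m=6N$ agents and diameter at most $2$, and $\lambda=(d(x,y)-N/2)/(6N)$.

An agent other than a hub hears only the hubs. If Alice and Bob exchange the hubs' broadcasts, both can simulate all these agents, present or not. Each player also knows which of them are heard by that player's hub. So $O(B)$ bits simulate one round, and the output of a hub reveals the sign of $d(x,y)-N/2$. At least $cN/B$ rounds are needed.

For the time-varying bound, use this graph in the rounds divisible by $\lfloor H/2\rfloor$ and the empty graph in the others. The flooding time is at most $H$, and only the former rounds cost communication.

Finally, return to $\Omega$ and take an undirected path of $D$ agents holding $\mathbf e_{(1/2,0)}$. Attach $D$ leaves to one end, all holding $\mathbf e_{(0,0)}$ or all holding $\mathbf e_{(1,0)}$. Then $F(p)-F^*=\int|x-\bar x|^2dp$, with $\bar x=(1/4,0)$ or $(3/4,0)$. For $\eps<1/16$ the two instances have no common $\eps$-barycenter. The other end of the path cannot distinguish them before round $D$.
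\end{proof}

\subsection{Protocols with a Single Message}

The preceding proof exploits the fact that an agent may be heard twice. We now show that the summary in Theorem~\ref{thm:main}(c) is nearly optimal even without this difficulty.

\begin{theorem}\label{thm:oneway}
Suppose the inputs are divided between Alice and Bob. Alice sends one message, and Bob outputs an $\eps$-barycenter with probability at least $2/3$. For $\eps\le c$, some message must have at least $c\,\eps^{-2}/\log^{14}(1/\eps)$ bits. This holds for $O(\eps^{-2})$ inputs and a suitable set $X$ of $O(\log(1/\eps))$ points that supports all of them.
\end{theorem}

\begin{proof}
Let $k$ be a large integer. We work with the grid $P=\{0,\dots,k+1\}\times\{-1,0,1\}$ and rescale at the end. Its diameter is at most $R=k+3$. Let $\nu$ be uniform on $P$, and let $\kappa=1/(36k|P|)$. For now the barycenter is restricted to $P$.

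\emph{A transport cost with a prescribed kink.} For $I\subseteq\{1,\dots,k\}$, form two trees as follows. Join consecutive points in the top row and in the bottom row. Join $(j,0)$ to the point above it if $j\in I\cup\{0\}$, and to the point below it otherwise. Split the $\nu$-mass of each point equally among the midpoints of its edges. Then, for an integer $0\le\tau<2k$, move mass $\kappa\tau$ from $(\frac12,-1)$ to $(\frac12,1)$. Call the result $q_{I,\tau}$. For $T\subseteq\{1,\dots,k\}$ and $|t|\le36k$, let
\[
p_{T,t}=\nu+\kappa\sum_{j\in T}(\mathbf e_{(j,0)}-\mathbf e_{(j,-1)})+\kappa t(\mathbf e_{(0,0)}-\mathbf e_{(0,-1)}).
\]
We claim that
\begin{equation}\label{eq:kink}
\W(p_{T,t},q_{I,\tau})=\tfrac14+\kappa\big||I\cap T|+t-\tau\big|\qquad(0\le t\le1).
\end{equation}
Transport from a point to the midpoint of an incident edge costs $1/4$, and to any other midpoint at least $5/4$. The second term in \eqref{eq:kink} is the mass that must pass between the trees, so it gives a lower bound.

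For the upper bound, send this mass from $(0,0)$ to $(\frac12,-1)$ or from $(k+1,0)$ to $(k+\frac12,1)$, at cost $5/4$. What remains is balanced on each tree. The marginals differ from those of the equal splitting by at most $12\kappa k=1/(3|P|)$ in total, and the equal splitting puts at least this much on every half-edge. Correcting it along the trees therefore keeps it nonnegative. This proves \eqref{eq:kink}.

\emph{The inputs.} Alice has independent uniform signs $s_I$. For each $I$ she holds the $k$ measures $q_{I,\tau}$ with $\tau$ even if $s_I=1$, and with $\tau$ odd otherwise. This makes $M=k2^k$ measures. Put $\hat s(T)=\sum_Is_I(-1)^{|I\cap T|}$. The number of her measures with $\tau\le|I\cap T|$ is
\[
n_T=\sum_I\frac{|I\cap T|+1}2+\frac{\hat s(\emptyset)}4+\frac{\hat s(T)}4 .
\]
She appends $\hat s(\emptyset)$ to her message, which takes $k+1$ bits. Bob then knows $n_T-\hat s(T)/4\in[0,M]$.

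For a set $T$ of his choice, Bob holds $h=M-\lfloor n_T-\hat s(T)/4\rfloor$ copies of $q_{\emptyset,0}$ and $M-h$ copies of $q_{\emptyset,1}$. He also holds $4MR^2$ copies of the measure $\rho_T$ obtained from $p_{T,0}$ by merging the atoms at $(0,0)$ and $(0,-1)$ into one at $(0,-\frac12)$. Let $G$ be the sum of all transport costs. As $\W(p_{T,t},\rho_T)$ does not depend on $t$, the convex function $t\mapsto G(p_{T,t})$ is affine on $[0,1]$ by \eqref{eq:kink}. Its slope there is
\begin{equation}\label{eq:slope}
2\kappa(n_T+h-M)=2\kappa\big(\hat s(T)/4+\zeta\big),\qquad0\le\zeta<1 .
\end{equation}

\emph{Reading the slope.} Given $p\in\cP(P)$, choose $t$ to minimize $\|p-p_{T,t}\|_1$. In an optimal plan from $p$ to $\rho_T$, let $\alpha$ be the mass that neither stays in place nor moves to $(0,-\frac12)$ from one of its two nearest grid points. Then
\[
\W(p,\rho_T)\ge\W(p_{T,t},\rho_T)+\alpha,\qquad\|p-p_{T,t}\|_1\le4\alpha .
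\]
Replacing $p$ by $p_{T,t}$ increases each of the other $2M$ costs by at most $2R^2\alpha$. So $G(p_{T,t})\le G(p)$. If the error of $p$ is less than half the absolute value of \eqref{eq:slope}, convexity shows that $t<1/2$ when the slope is positive and $t>1/2$ when it is negative.

\emph{A common support.} Replace every input by its two translates by $\pm(0,3R)$. This doubles $G$ and adds a constant. Let $X$ consist of $P$ and the translates of all grid points and edge midpoints. A translated point is farther than $R$ from every original atom. So Bob can move any output mass on translated points to $P$ without increasing $G$.

Scaling by $1/(7R)$ fits $X$ in a unit square, and there are $O(k^32^k)$ inputs. Hence, if $\eps\le c\,2^{-k/2}k^{-7}$, an $\eps$-barycenter reveals the sign of $\hat s(T)$ whenever $|\hat s(T)|\ge2^{k/2}/16$. Take the largest such $k$.

\emph{Counting messages.} From one message Bob obtains a guess $\sigma_T\in\{\pm1\}$ for every $T$. The second and fourth moments give $\E|\hat s(T)|\ge2^{k/2}/\sqrt3$, so
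\[
\E[\sigma_T\hat s(T)]\ge\frac13\E|\hat s(T)|-\frac43\cdot\frac{2^{k/2}}{16}\ge\frac{2^{k/2}}{10}.
\]
For a fixed vector $\sigma$, Parseval's identity shows that $\sum_T\sigma_T\hat s(T)$ is a linear form in $s$ whose coefficient vector has norm $2^k$. If messages have at most $S$ bits, then for fixed protocol randomness there are at most $2^{S+k+2}$ possible vectors $\sigma$. The sub-Gaussian maximal inequality gives
\[
\frac{2^{3k/2}}{10}\le\E\sum_T\sigma_T\hat s(T)\le2^k\sqrt{2(S+k+2)} .
\]
Thus $S\ge c2^k\ge c\,\eps^{-2}/\log^{14}(1/\eps)$.
\end{proof}

\section{Discussion and Conclusions}\label{sec:end}

For planar measures and the squared Euclidean cost, Theorems~\ref{thm:main} and~\ref{thm:directed} determine, up to logarithms, the worst-case number of rounds needed to compute a barycenter over directed broadcast networks, fixed or time-varying. No spectral information is used. A summary about as long as one image with pixel width $\eps$ suffices to compute an $\eps$-barycenter of the whole population in polynomial time.

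The results have limits. The logarithmic factors and the degree of the polynomial running time are large, and we have not tested the method numerically. Theorem~\ref{thm:directed} does not apply to undirected networks or to agents that know their out-degrees, where repeated interaction may reduce the number of bits. Dimension two is used in Lemmas~\ref{lem:tree} and~\ref{lem:sites}. It is what makes the length $1/\delta$ of a record balance the number $\delta/\eps^2$ of samples. We do not know the optimal length of a summary in dimension three, or for the cost $|x-y|$ in the plane.

\begin{thebibliography}{99}\small
\bibitem{Villani} C. Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{AC} M. Agueh and G. Carlier, ``Barycenters in the Wasserstein space,'' \emph{SIAM J. Math. Anal.}, vol. 43, 2011.
\bibitem{CD} M. Cuturi and A. Doucet, ``Fast computation of Wasserstein barycenters,'' \emph{ICML}, 2014.
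\bibitem{Uribe} C. A. Uribe, D. Dvinskikh, P. Dvurechensky, A. Gasnikov, and A. Nedi\'c, ``Distributed computation of Wasserstein barycenters over networks,'' arXiv:1803.02933, 2018.
\bibitem{Dvu} P. Dvurechensky, D. Dvinskikh, A. Gasnikov, C. A. Uribe, and A. Nedi\'c, ``Decentralize and randomize: Faster algorithm for Wasserstein barycenters,'' arXiv:1806.03915, 2018.
\bibitem{Kro} A. Kroshnin, D. Dvinskikh, P. Dvurechensky, A. Gasnikov, N. Tupitsa, and C. A. Uribe, ``On the complexity of approximating Wasserstein barycenter,'' arXiv:1901.08686, 2019.
\bibitem{Kra} R. Krawtschenko, C. A. Uribe, A. Gasnikov, and P. Dvurechensky, ``Distributed optimization with quantization for computing Wasserstein barycenters,'' arXiv:2010.14325, 2020.
\bibitem{Rog} A. Rogozin, A. Beznosikov, D. Dvinskikh, D. Kovalev, P. Dvurechensky, and A. Gasnikov, ``Decentralized distributed optimization for saddle point problems,'' arXiv:2102.07758, 2021.
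\bibitem{Yuf} O. Yufereva, M. Persiianov, P. Dvurechensky, A. Gasnikov, and D. Kovalev, ``Decentralized convex optimization on time-varying networks with application to Wasserstein barycenters,'' arXiv:2205.15669, 2022.
\bibitem{DT} D. Dvinskikh and D. Tiapkin, ``Improved complexity bounds in Wasserstein barycenter problem,'' arXiv:2010.04677, 2020.
\bibitem{Hei} S. Heinrich, ``Multilevel Monte Carlo methods,'' \emph{Large-Scale Scientific Computing}, 2001.
\bibitem{Giles} M. B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Oper. Res.}, vol. 56, 2008.
\bibitem{Hu} Y. Hu, X. Chen, and N. He, ``On the bias-variance-cost tradeoff of stochastic optimization,'' \emph{NeurIPS}, 2021.
\bibitem{SSZ} O. Shamir, N. Srebro, and T. Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' \emph{ICML}, 2014.
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' \emph{NeurIPS}, 2011.
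\bibitem{HZZG} J. He, D. Zhou, T. Zhang, and Q. Gu, ``Nearly optimal algorithms for linear contextual bandits with adversarial corruptions,'' \emph{NeurIPS}, 2022.
\bibitem{BS} M. Sh. Birman and M. Z. Solomyak, ``Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$,'' \emph{Mat. Sb.}, vol. 73, 1967.
\bibitem{Dud} R. M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol. 10, 1974.
\bibitem{Coh} E. Cohen, ``Size-estimation framework with applications to transitive closure and reachability,'' \emph{J. Comput. Syst. Sci.}, vol. 55, 1997.
\bibitem{Top} D. M. Topkis, ``Concurrent broadcast for information dissemination,'' \emph{IEEE Trans. Softw. Eng.}, vol. 11, 1985.
\bibitem{KO} F. Kuhn and R. Oshman, ``The complexity of data aggregation in directed networks,'' \emph{DISC}, 2011.
\bibitem{LWW} Y. Li, R. Wang, and D. P. Woodruff, ``Tight bounds for the subspace sketch problem with applications,'' \emph{SODA}, 2020.
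\bibitem{Nes} Yu. Nesterov, ``Primal-dual subgradient methods for convex problems,'' \emph{Math. Program.}, vol. 120, 2009.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{CR} A. Chakrabarti and O. Regev, ``An optimal lower bound on the communication complexity of Gap-Hamming-Distance,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
\end{thebibliography}

\end{document}
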